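\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=0.92in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title[A fourth-root law for task advice]
{How Much Advice Can an Algorithm Use?\\
A Fourth-Root Law for Arbitrarily Overlapping Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

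\begin{document}

\begin{abstract}
Suppose $m$ tasks can be divided into $K$ advice cells so that $p$ retained coordinates per cell serve every task to relative mean-square error $\eps$. We give a deterministic polynomial-time algorithm that finds $K$ cells with error $\eps+\delta$ and retained dimension
\[
O_\eta\bigl(\delta^{-3}m^{\eta}\,K^{1-\log K/\log m}\bigr)\,p
\ \le\ O_\eta\bigl(\delta^{-3}m^{1/4+\eta}\bigr)\,p,
\]
for any fixed $\eta>0$. No assumption is made on the overlap, ranks or conditioning of the tasks, or on the source distribution. Tasks and encoders may be nonlinear, provided the decoders are linear. We then show that the exponent $1/4$ is a barrier. On a planted family, any algorithm with a smaller exponent yields an estimator that outperforms every polynomial of degree $m^{c}$, for some $c>0$, by a polynomial factor.

The algorithm also gives fourth-root guarantees for the exact stacked-rank frontier of well-conditioned families and for worst-case error with linear encoders. For Gaussian sources it approximates the number of retained bits, against arbitrary encoders and decoders.
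\end{abstract}

\maketitle

\section{Problem and resource model}

A state is often compressed when only part of its future use is known. Katende \cite{Katende} formalized this situation. One of $K$ advice symbols describing the task is available to the encoder, and the task itself is available to the decoder. For linear tasks and exact recovery he showed that the optimal retained dimension is
\[
 p^*(K)=\min_{|\mathcal P|\le K}\ \max_{C\in\mathcal P}\rank(T_C),
\]
where $\mathcal P$ ranges over partitions of the tasks and $T_C$ stacks the tasks in $C$. He also showed that the optimal partition is NP-hard to find and that direct-sum families have a PTAS. He left open an approximation theory for tasks that overlap.

Overlap changes the nature of the problem. For direct sums, a cell costs the sum of its members, and one only has to balance loads. With overlap, a hidden group of $m/K$ tasks may share a small representation while a typical group of that size is as expensive as the entire family. The advice is then worth a great deal, but only to someone who can find the groups.

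We study this question at positive tolerance. Let the state $x$ have an arbitrary distribution $\mu$, and let $T_u\in L^2(\mu;\R^{r_u})$, $u\in[m]$, be nonzero tasks. Each cell has an arbitrary square-integrable encoder $\phi_C$ with $p$ coordinates, and each task has a linear decoder $D_u$. The error of task $u\in C$ is
\[
 \E\norm{T_u(x)-D_u\phi_C(x)}^2\big/\,\E\norm{T_u(x)}^2 .
\]
This is the model of $K$ shared backbones with one linear head per task.

The problem depends only on the second moments of the task outputs, which we take as input. Identify the span of all output coordinates $f_{u,i}$ in $L^2(\mu)$ with $\R^n$, and put
\[
 A_u=\sum_i f_{u,i}f_{u,i}^\top\Big/\sum_i\norm{f_{u,i}}^2 .
\]
Projecting the coordinates of an encoder onto $\R^n$ increases no error. An encoder is therefore described by a subspace $H\subseteq\R^n$. Write $P_H$ for the orthogonal projection onto $H$ and $\Pi_H=I-P_H$. The error of the best decoder is $\tr(\Pi_HA_u\Pi_H)$.

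To include worst-case error as well, we use the following formulation. A \emph{task family} consists of positive semidefinite matrices $A_1,\dots,A_m$, $m\ge2$, each of trace at most one. Its errors are
\[
 e_u(H)=\norm{\Pi_HA_u\Pi_H}_\bullet ,
\]
where $\norm{\cdot}_\bullet$ is either the trace or the largest eigenvalue, fixed throughout. Let $\bar p_{K,\eps}$ be the least $p$ for which there are a partition into at most $K$ cells and subspaces $H_C$ of dimension at most $p$ with $e_u(H_C)\le\eps$ for all $u\in C$. For linear tasks and an isotropic source, $\bar p_{K,0}=p^*(K)$. Running times count arithmetic operations and eigendecompositions of symmetric $n\times n$ matrices.

The main result, Theorem~\ref{thm:main}, approximates this frontier within $m^{1/4+\eta}$ for every task family, with an arbitrarily small constant slack in the tolerance. It also prices extra advice, and Theorem~\ref{thm:barrier} shows why the exponent should not be expected to improve.

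\section{An efficiently attainable frontier}

The algorithm uses one operation, the truncation of a weighted sum of tasks. For $w\in[0,1]^m$ and $S\subseteq[m]$, write
\[
 w(S)=\sum_{u\in S}w_u,\qquad |w|=w([m]),\qquad N(w)=\sum_uw_uA_u .
\]
For $\tau>0$, let $H_\tau(w)$ be the span of the eigenvectors of $N(w)$ with eigenvalue greater than $\tau$. With $H=H_\tau(w)$,
\begin{equation}\label{eq:trunc}
 \dim H\le|w|/\tau,\qquad \Pi_HN(w)\Pi_H\preceq\tau I,\qquad N(w)\succeq\tau P_H .
\end{equation}

The first lemma says that a truncation nearly serves every low-dimensional subfamily, whatever other tasks are mixed in.

\begin{lemma}[Truncation serves hidden cells]\label{lem:trunc}
Suppose $\dim U\le p$ and $e_u(U)\le\eps$ for all $u\in S$. For any subspace $H$, the projection $Q=P_{H+U}-P_H$ has rank at most $p$, satisfies $Q=\Pi_HQ\Pi_H$, and obeys
\begin{equation}\label{eq:excess}
 \tr(A_uQ)\ge e_u(H)-\eps\qquad(u\in S).
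\end{equation}
Consequently, for $H=H_\tau(w)$ and $\delta>0$,
\begin{equation}\label{eq:unserved}
 w\bigl(\{u\in S:e_u(H)>\eps+\delta\}\bigr)\le\tau p/\delta .
\end{equation}
\end{lemma}

\begin{proof}
We have $e_u(H)=\|A_u^{1/2}\Pi_HA_u^{1/2}\|_\bullet$, so errors do not increase when $H$ grows. Since $\Pi_H=\Pi_{H+U}+Q$, it follows that $e_u(H)\le e_u(H+U)+\tr(A_uQ)$, which gives \eqref{eq:excess}. If $H=H_\tau(w)$, then \eqref{eq:trunc} gives $\sum_uw_u\tr(A_uQ)\le\tau p$. Every term is nonnegative, so \eqref{eq:unserved} follows.
\end{proof}

The second says that what one encoder misses must point toward any better encoder.

\begin{lemma}[Residual overlap]\label{lem:overlap}
If $e_u(H)\ge e_u(V)$, then
\[
 \tr\bigl(P_V\,\Pi_HA_u\Pi_H\bigr)\ge\tfrac14\bigl(e_u(H)-e_u(V)\bigr)^2 .
\]
\end{lemma}

\begin{proof}
In the trace case put $X=A_u^{1/2}$. In the eigenvalue case put $X=A_u^{1/2}y$, where $y$ is a unit vector maximizing $\|\Pi_HA_u^{1/2}y\|$. In both cases
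\[
 XX^\top\preceq A_u,\quad \norm X_F\le1,\quad \norm{\Pi_HX}_F^2=e_u(H),\quad \norm{\Pi_VX}_F^2\le e_u(V).
\]
In the Frobenius inner product,
\[
 e_u(H)=\langle P_V\Pi_HX,X\rangle+\langle\Pi_HX,\Pi_VX\rangle
 \le\norm{P_V\Pi_HX}_F+\tfrac12\bigl(e_u(H)+e_u(V)\bigr).
\]
Rearrange, square, and use $XX^\top\preceq A_u$.
\end{proof}

We now find a single cell. The search alternately shrinks and grows a weighted set of tasks. Unless it meets a subspace that serves many tasks cheaply, some branch of the search becomes richer in the hidden cell at every step, and this cannot continue for long.

\begin{proposition}[Finding one cell]\label{prop:cell}
Let $p,L\ge1$ and $1\le h\le g\le m$ be integers, and let $0<\delta\le1$. Suppose some subspace of dimension at most $p$ has error at most $\eps$ on $g$ of the tasks. Put
\[
 a=\frac{\log g}{\log m},\qquad J=\ceil{\log_2(8m)},\qquad G=(8m)^{1/L},\qquad \Lambda=256\,LJG\,\delta^{-3}.
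\]
In time $m^{O(L)}\operatorname{poly}(n)$ one can find a subspace of dimension at most $5\Lambda h^{1-a}p$ that has error at most $\eps+\delta$ on at least $h/2$ tasks.
\end{proposition}

\begin{proof}
Put $\lambda=\Lambda p/h^{a}$. The dimension bound to be proved is $5\lambda h$, so $\lambda$ is, up to a constant, the price we may pay per task.

\smallskip
\emph{Step 1: removing large eigenvalues.}
Let $F_u$ be the span of the eigenvectors of $A_u$ with eigenvalue greater than $1/\lambda$, and put $A_u'=\Pi_{F_u}A_u\Pi_{F_u}$. Then $\dim F_u\le\lambda$ and $A_u'\preceq A_u$. Let $F$ be the span of the eigenvectors of $\sum_uA_u'$ with eigenvalue greater than $m/(\lambda h)$, so that $\dim F\le\lambda h$. Put $A_u''=\Pi_FA_u'\Pi_F$.

If $U$ has error at most $\eps$ on $A_u$, then so does $\Pi_FU$ on $A_u''$, because
\[
 \Pi_{\Pi_FU}A_u''\Pi_{\Pi_FU}=\Pi_{F+U}A_u'\Pi_{F+U}\preceq\Pi_{F+U}A_u\Pi_{F+U}.
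\]
Conversely, $A_u$ and $A_u''$ have the same error on every subspace containing $F+F_u$. It therefore suffices to serve $\ceil{h/2}$ of the tasks $A''_u$ with dimension $3\lambda h$. Adding $F$ and the spaces $F_u$ of those tasks costs at most $2\lambda h$ more.

From now on write $A_u$ for $A_u''$. Thus
\begin{equation}\label{eq:flat}
 A_u\preceq\frac1\lambda I,\qquad \sum_uA_u\preceq\frac m{\lambda h}I .
\end{equation}

\smallskip
\emph{Step 2: it suffices to find a cheap subspace.}
We delete tasks as they are served. Let $B(H)$ be the set of remaining tasks with $e_u(H)\le\eps+\delta$. Call $H$ \emph{cheap} if
\[
 B(H)\ne\varnothing\qquad\text{and}\qquad\dim H\le2\lambda\min\{|B(H)|,h\}.
\]
We will show how to find a cheap subspace whenever fewer than $h/2$ tasks have been deleted. Do so repeatedly, deleting $B(H)$ each time, until at least $h/2$ tasks are gone. The subspaces before the last have total dimension at most $\lambda h$, and the last has dimension at most $2\lambda h$. Their sum is the required subspace.

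All weight vectors below are supported on the remaining tasks.

\smallskip
\emph{Step 3: the search.}
To \emph{peel} a vector $w$ is to compute
\[
 w^0=w,\qquad H^j=H_{1/\lambda}(w^j),\qquad w^{j+1}=w^j\one_{B(H^j)}\qquad(0\le j<J).
\]
The search builds a tree of depth $L$ whose nodes are pairs $(w,\beta)$ satisfying
\begin{equation}\label{eq:node}
 w\in[0,1]^m,\qquad |w|\le\beta,\qquad 1\le\beta\le m .
\end{equation}
At the root, $w$ is the indicator of the remaining tasks and $\beta=m$. The children of $(w,\beta)$ are defined as follows.

\begin{itemize}[leftmargin=*]
\item \emph{Contraction, if $\beta>h$.} Compute $H=H_{\beta/(\lambda h)}(w)$, peel $\one_{B(H)}$, and put $R_v=\Pi_HA_v\Pi_H$. For each remaining task $u$ create the child
\[
 w'_v=\lambda w_v\tr(R_uR_v),\qquad \beta'=\beta/h .
\]
\item \emph{Expansion, if $\beta\le h$.} Peel $w$, and put $Z^j=\Pi_{H^j}N(w^j)\Pi_{H^j}$. For each $j<J$ create the child
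\[
 w'_v=\lambda\tr(Z^jA_v),\qquad \beta'=\beta m/h .
\]
\end{itemize}

Every subspace computed, including those computed in peeling, is tested for cheapness.

Both moves preserve \eqref{eq:node}. In a contraction, $\tr R_u\le1$, $R_v\preceq I/\lambda$ and $\sum_vw_vR_v\preceq\beta I/(\lambda h)$. Hence $w_v'\le1$ and $|w'|\le\beta/h$. In an expansion, $Z^j\preceq I/\lambda$ gives $w'_v\le1$, while $\tr Z^j\le\beta$ and \eqref{eq:flat} give $|w'|\le\beta m/h$.

The tree has $m^{O(L)}$ nodes. Assume, for a contradiction, that none of the computed subspaces is cheap.

Under this assumption, peeling a vector of mass at most $h$ at least halves its mass in every round. Indeed, if $|w^{j+1}|>|w^j|/2$, then $|B(H^j)|>|w^j|/2$ and $\dim H^j\le\lambda|w^j|\le\lambda h$, so $H^j$ is cheap. Therefore every peeling performed by the search satisfies
\begin{equation}\label{eq:peel}
 |w^0|\le h\quad\Longrightarrow\quad|w^J|\le m2^{-J}\le\tfrac18 .
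\end{equation}

\smallskip
\emph{Step 4: layers of the hidden cell.}
At least $g/2$ remaining tasks have error at most $\eps$ on one subspace $U$ of dimension at most $p$. Call this set $S_0$. For the analysis only, put $d=\delta g/(8Lp)$ and define
\[
 V_i=H_d(\one_{S_i}),\qquad S_{i+1}=\{u\in S_i:e_u(V_i)\le\eps+\delta/2\}\qquad(0\le i<L).
\]
By \eqref{eq:unserved}, $|S_i\setminus S_{i+1}|\le2dp/\delta=g/(4L)$. Hence $|S_L|\ge g/4$.

We claim the following. If a node $(w,\beta)$ of depth less than $L$ satisfies $t:=w(S_{i+1})\ge\beta^a/4$, then it has a child with
\begin{equation}\label{eq:gain}
 \frac{w'(S_i)}{(\beta')^a}\ \ge\ G\,\frac{t}{\beta^a}.
\end{equation}
The root has $w(S_L)\ge g/4=m^a/4$. Applying the claim $L$ times gives a node with $w(S_0)\ge G^L/4=2m$, which is impossible. It remains to prove the claim for the two moves.

\smallskip
\emph{Step 5: a contraction gains.}
Here $\dim H\le\lambda h$ and $H$ is not cheap, so $|B(H)|<h$. Peeling $\one_{B(H)}$ produces zero--one vectors, so by \eqref{eq:peel} it removes every task. By \eqref{eq:unserved}, each round removes at most $p/(\lambda\delta)$ members of $S_0$. Thus
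\[
 |B(H)\cap S_0|\le\frac{Jp}{\lambda\delta}=\frac{Jh^a}{\Lambda\delta}\le\frac{h^a}8\le\frac t2 .
\]
The set $T=S_{i+1}\setminus B(H)$ therefore has $w(T)\ge t/2$.

Put $M=\sum_{v\in T}w_vR_v$, and let $Q$ be the projection of Lemma~\ref{lem:trunc}. By \eqref{eq:excess}, $\tr(MQ)\ge\delta w(T)$. Since $Q$ has rank at most $p$, Cauchy--Schwarz gives
\[
 \sum_{u\in T}w_u\tr(R_uM)=\tr M^2\ge\frac{\delta^2w(T)^2}p .
\]
Some $u\in T$ thus has $\tr(R_uM)\ge\delta^2w(T)/p$. Its child satisfies
\[
 w'(S_i)\ge\lambda\tr(R_uM)\ge\frac{\delta^2\Lambda}{2}\cdot\frac t{h^a}\ge\frac{Gt}{h^a},
\]
which is \eqref{eq:gain}.

\smallskip
\emph{Step 6: an expansion gains.}
Since $t\ge1/4$, \eqref{eq:peel} shows that peeling $w$ removes mass at least $t/2$ from $S_{i+1}$. In some round $j$ it removes a set $T\subseteq S_{i+1}$ with $w^j(T)\ge t/(2J)$. Each $u\in T$ has $e_u(H^j)>\eps+\delta$ and $e_u(V_i)\le\eps+\delta/2$. By Lemma~\ref{lem:overlap},
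\[
 \tr(P_{V_i}Z^j)\ge\frac{\delta^2}{16}\cdot\frac t{2J}.
\]
Also $N(\one_{S_i})\succeq dP_{V_i}$ by \eqref{eq:trunc}. The $j$th child therefore satisfies
\[
 w'(S_i)=\lambda\tr\bigl(Z^jN(\one_{S_i})\bigr)
 \ge\frac{\lambda d\,\delta^2t}{32J}
 =\frac{\Lambda\delta^3}{256LJ}\cdot\frac g{h^a}\,t
 =G\Bigl(\frac mh\Bigr)^at .
\]
This is \eqref{eq:gain}, and the proof is complete.
\end{proof}

Repeating the search gives a complete advice code. We allow the algorithm $K'\ge K$ symbols, since the same proof shows what extra advice buys.

\begin{theorem}[Fourth-root frontier]\label{thm:main}
Let $1\le K\le K'\le m$, $\eps\ge0$ and $0<\delta\le1$, and let $L\ge1$ be an integer. For every task family, a deterministic algorithm running in time $m^{O(L)}\operatorname{poly}(n)$ finds a partition into at most $K'$ cells and subspaces $H_C$ such that $e_u(H_C)\le\eps+\delta$ for all $u\in C$, and
\begin{equation}\label{eq:main}
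\boxed{\ \max_C\dim H_C\ \le\ c_0\,\frac{L\,m^{1/L}\log^2m}{\delta^3}\;K^{\,1-\frac{\log K'}{\log m}}\;\bar p_{K,\eps}.\ }
\end{equation}
Here $c_0$ is an absolute constant. In particular, for $K'=K$ and any fixed $\eta>0$, polynomial time suffices for
\begin{equation}\label{eq:quarter}
\boxed{\ \max_C\dim H_C\le O_\eta\bigl(\delta^{-3}m^{1/4+\eta}\bigr)\,\bar p_{K,\eps}.\ }
\end{equation}
\end{theorem}

\begin{proof}
The case $\bar p_{K,\eps}=0$ is trivial. Otherwise try each $p\in[n]$, abandon runs that fail, and keep the best output. We analyze the run with $p=\bar p_{K,\eps}$.

Suppose $m'>K'$ tasks are still unassigned. Some optimal cell contains at least $g=\ceil{m'/K}$ of them. Apply Proposition~\ref{prop:cell} to these $m'$ tasks with $h=\ceil{m'/K'}$, and make the served tasks a new cell. Here $1-a\le\log K/\log m'$ and $h\le2m'/K'$, so
\[
 h^{1-a}\le2\Bigl(\frac{m'}{K'}\Bigr)^{\log K/\log m'}
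 =2K^{1-\log K'/\log m'}\le2K^{1-\log K'/\log m}.
\]

Each round assigns at least a $1/(2K')$ fraction of the unassigned tasks. After at most $K'\ceil{2\ln m}$ rounds, at most $K'$ tasks remain. Give each of them its own cell, served by the top $p$ eigenvectors of $A_u$. This subspace is optimal for a single task, so its error is at most $\eps$.

Finally merge the cells into $K'$ groups of at most $\ceil{2\ln m}+1$ cells each, adding their subspaces. This proves \eqref{eq:main}. For $K'=K=m^\theta$, the power of $K$ in \eqref{eq:main} is $m^{\theta(1-\theta)}\le m^{1/4}$. Taking $L=\ceil{2/\eta}$ gives \eqref{eq:quarter}.
\end{proof}

With $L=\ceil{\log_2m}$, the time is quasi-polynomial and $m^\eta$ is replaced by $O(\log^3m)$.

The theorem has a direct reading in bits. An advice message of $b$ bits reduces the optimal state by a factor of at most $2^b$, since the subspaces of all cells can be added. The algorithm gives up at most $b(1-b/\log_2m)$ of these $b$ halvings, apart from the overhead $O_\eta(\delta^{-3}m^\eta)$:
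\begin{center}
\begin{tabular}{l@{\qquad}ccccc}
\toprule
advice symbols $K$ & $m^{0.1}$ & $m^{0.25}$ & $m^{0.5}$ & $m^{0.75}$ & $m^{0.9}$\\
\midrule
largest loss & $m^{0.09}$ & $m^{0.1875}$ & $m^{0.25}$ & $m^{0.1875}$ & $m^{0.09}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Three consequences of the frontier}

In this section the tasks are linear and $\eta>0$ is fixed. Each corollary transfers \eqref{eq:quarter} to another measure of retained state.

\subsection{Exact recovery: well-conditioned families}

When rank is numerically stable, the slack in the tolerance can be removed.

\begin{corollary}[Exact stacked rank]\label{cor:exact}
Suppose $\norm{T_u}_F\le1$ for all $u$, and every nonzero singular value of every stack $T_C$ is at least $\sigma$. In polynomial time one can find a partition into at most $K$ cells with
\[
 \max_C\rank(T_C)\le O_\eta\bigl(\sigma^{-6}m^{1/4+\eta}\bigr)\,p^*(K).
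\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with trace error, $A_u=T_u^\top T_u$, $\eps=0$ and $\delta=\sigma^2/2$. Let $C$ be an output cell and $R=\rank(T_C)$. Some $D\subseteq C$ with $|D|\le R$ has the same row space. Then
\[
 \sigma^2(R-\dim H_C)\le\tr\bigl(T_D^\top T_D\Pi_{H_C}\bigr)\le R\sigma^2/2,
\]
so $R\le2\dim H_C$.
\end{proof}

For example, let each task select at most $s$ rows of the attention matrix in \cite[Section~3.1]{Katende}, whose singular values lie in $[1/2,1]$. After scaling, $\sigma=1/(2\sqrt s)$. The selections may now overlap in any pattern.

\subsection{Worst-case states: linear encoders}

On the unit ball, a linear encoder with row space $H$ has optimal error $\norm{T_u\Pi_H}$ on task $u$. The decoder $T_uP_Hx$ attains this. No decoder does better, because $x$ and $-x$ have the same encoding when $x\perp H$. Let $p^{\rm lin}_{K,\eps}$ be the frontier for linear encoders under this error.

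\begin{corollary}[Uniform branchwise error]\label{cor:uniform}
Suppose $\norm{T_u}_F^2\le\varrho$ for all $u$, where $\varrho\ge1$, and let $0<\delta\le1$. In polynomial time one can find $K$ cells and linear encoders with error at most $\eps+\delta$ for every task and every state in the unit ball, and with dimension
\[
 O_\eta\bigl(\varrho^3\delta^{-6}m^{1/4+\eta}\bigr)\,p^{\rm lin}_{K,\eps}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with eigenvalue error, $A_u=T_u^\top T_u/\varrho$, tolerance $\eps^2/\varrho$ and slack $\delta^2/\varrho$.
\end{proof}

For normalized scalar tasks, $\varrho=1$. The constructive certified dimension of \cite[Section~4]{Katende} is attained by a linear encoder, so the guarantee holds against its minimum over all partitions.

\subsection{Finite precision: bits against arbitrary encoders}

Let $x\sim N(0,I_n)$; other centered Gaussian sources reduce to this by whitening. Let $R^*_{K,\eps}$ be the least number of stored bits giving every task relative mean-square error at most $\eps$ with $K$ advice symbols. Encoders and decoders are now unrestricted.

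\begin{corollary}[Bit frontier]\label{cor:bits}
For $0<\delta\le1$, one can find in polynomial time a scheme with $K$ advice symbols and error at most $\eps+3\delta$ that stores
\[
 O_\eta\bigl(\delta^{-4}\log(2/\delta)\,m^{1/4+\eta}\bigr)\,R^*_{K,\eps}
\]
bits.
\end{corollary}

\begin{proof}
Put $A_u=T_u^\top T_u/\norm{T_u}_F^2$. Let $z$ be the $R$-bit state of an optimal cell, and let $D=\E\operatorname{Cov}(x\mid z)$, so that $D\preceq I$. The error of task $u$ is at least $\tr(A_uD)$. The Gaussian maximizes entropy for a given covariance, so
\[
 R\ln2\ge I(x;z)\ge-\tfrac12\ln\det D\ge\tfrac12\tr(I-D).
\]
Let $U$ be the span of the eigenvectors of $I-D$ with eigenvalue greater than $\delta$. Then $\dim U\le2R/\delta$ and $\Pi_U\preceq D+\delta I$. Hence $\bar p_{K,\eps+\delta}\le2R^*_{K,\eps}/\delta$.

Theorem~\ref{thm:main} now gives subspaces $H_C$ with error at most $\eps+2\delta$. Quantize each orthonormal coordinate of $P_{H_C}x$ to mean-square error $\delta$, using $O(\log(2/\delta))$ bits and decoding to the conditional mean. The quantization errors are centered, mutually independent, and independent of $\Pi_{H_C}x$. They add at most $\delta$ to the error of each task.
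\end{proof}

\section{A planted stress test}

We now test the exponent on families where the advice is known to be valuable. Low-degree polynomials are a standard proxy for efficient algorithms in planted problems \cite{SW}. We show that improving \eqref{eq:quarter} requires more than they can provide.

\subsection{Model}

Fix $0<\zeta<1/12$. For large $m$ put
\[
 K=\ceil{m^{1/2+\zeta}},\qquad n=\ceil{m^{1/2-2\zeta}},\qquad q=m^{1/4-2\zeta},\qquad s=\ln^2m .
\]
Give each task an independent uniform label $\ell(u)\in[K]$. Let $\xi_{j,i}$, for $j\in[K]$ and $i\in[n]$, be independent Bernoulli variables of mean $1/q$, and put $U_j=\{i:\xi_{j,i}=1\}$. Given these, draw independent Bernoulli variables $Y_{ui}$ with means
\[
 X_{ui}=\frac sn\bigl(1+9q\,\xi_{\ell(u),i}\bigr).
\]
Task $u$ asks for the coordinates $\{i:Y_{ui}=1\}$ of an isotropic state in $\R^n$, and error is relative mean-square error. An empty row of $Y$ is replaced by any fixed task; this occurs with probability $o(1)$.

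Let $\chi$ indicate the event $\ell(1)=\ell(2)$. For a nonzero statistic $f(Y)$ put
\[
 \corr(f)=K\,\E[f\chi]\big/\sqrt{\E f^2}.
\]
A positive constant has $\corr(f)=1$.

\subsection{The barrier}

\begin{theorem}[Low-degree barrier at the fourth root]\label{thm:barrier}
In this model the following hold as $m\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose an algorithm always returns at most $K$ cells with error at most $1/2$ and dimension at most $m^{1/4-3\zeta}\,\bar p_{K,1/8}$. Then one call to it yields a randomized statistic with $\corr(f)\ge m^{2\zeta}$.
\item Every polynomial $f(Y)$ of degree at most $m^{\zeta/13}$ has $\corr(f)\le1+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
By Chernoff bounds, the following hold with probability $1-o(1)$. Every $U_j$ has size $(1+o(1))n/q$. Every row of $Y$ has $(10+o(1))s$ ones, of which at most $(1+o(1))s$ lie outside $U_{\ell(u)}$. On this event $\bar p_{K,1/8}\le2n/q$, so the output subspaces have dimension at most $n/100$.

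For $Q\subseteq[n]$ with $|Q|\le n/25$, call a label $j$ \emph{heavy} if $|U_j\cap Q|\ge n/(5q)$. Call a task \emph{exceptional} if its label is not heavy but its row has at least $3s$ ones in $Q$. Put $k=\ceil{20q}$.

For fixed $Q$, labels are heavy independently, each with probability at most $(e/5)^{n/(5q)}\le e^{-n/(10q)}$. So there are $k$ heavy labels with probability at most $K^ke^{-2n}$. Given $\ell$ and $\xi$, a row whose label is not heavy has fewer than $2s$ ones in $Q$ in expectation, and is exceptional with probability at most $e^{-s/6}$. So there are $n$ exceptional tasks with probability at most $m^ne^{-ns/6}$. Both bounds are $o(2^{-n})$. With probability $1-o(1)$, therefore, every $Q$ has fewer than $k$ heavy labels and fewer than $n$ exceptional tasks.

For an output subspace $H$, take $Q=\{i:(P_H)_{ii}\ge1/4\}$. Then $|Q|\le4\dim H\le n/25$. If a task has error at most $1/2$, the average of $(P_H)_{ii}$ over its coordinates is at least $1/2$. At least a third of its coordinates, hence at least $3s$, then lie in $Q$. Apart from $Kn=o(m)$ exceptional tasks in total, each output cell thus uses fewer than $k$ labels.

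Permute the tasks at random before calling the algorithm, and split its cells into at most $2K$ pieces of size at most $\ceil{m/K}$. Let $f$ indicate that tasks $1$ and $2$ lie in the same piece. By convexity, at least $(1-o(1))m^2/(2Kk)-m$ ordered pairs of distinct tasks share both a piece and a label. Since $Kk=o(m)$, exchangeability gives
\[
 \E[f\chi]\ge\frac{1-o(1)}{2Kk},\qquad \E f^2\le\frac2K .
\]
Hence $\corr(f)=\Omega(\sqrt K/q)=\Omega(m^{5\zeta/2})$.
\end{proof}

\begin{proof}[Proof of (ii)]
We use the following bound of Schramm and Wein \cite[Theorem~2.7]{SW}. Suppose the entries of $Y$ are conditionally independent Bernoulli variables with means $X_{ui}\in[\tau_0,\tau_1]\subset(0,1)$. Then every polynomial of degree at most $D$ satisfies
\begin{equation}\label{eq:SW}
 \frac{\E[f\chi]^2}{\E f^2}\le\sum_{|\Gamma|\le D}\frac{\kappa_\Gamma^2}{(\tau_0(1-\tau_1))^{|\Gamma|}} .
\end{equation}
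Here $\Gamma$ ranges over sets of entries, and $\kappa_\Gamma$ is the joint cumulant of $\chi$ and $(X_{ui})_{(u,i)\in\Gamma}$. Replacing $\chi$ by $\E[\chi\mid X]$ changes neither side, so $\chi$ need not be a function of $X$. We take $\tau_0=s/n$ and $\tau_1=1/2$. The empty set contributes $K^{-2}$.

Let $\Gamma$ have $t\ge1$ entries lying in $v$ columns. Let $W$ consist of its rows together with $1$ and $2$, and put $y=|W|\le t+2$. By shift invariance and multilinearity, $\kappa_\Gamma=(9sq/n)^t\kappa$, where $\kappa$ is the joint cumulant of $\chi$ and the variables $\xi_{\ell(u),i}$, $(u,i)\in\Gamma$. If a column occurs only once, its variable is independent of all the others and $\kappa=0$. We may therefore assume $v\le t/2$. We claim that
\begin{equation}\label{eq:cumulant}
 |\kappa|\le(t+1)^{4t}q^{-v}K^{1-y}.
\end{equation}

Apply the law of total cumulance \cite{Brillinger}, conditioning on $\ell$. Since $\chi$ is determined by $\ell$, it forms a block by itself, and we obtain a sum over at most $t^t$ partitions of $\Gamma$. The conditional cumulant of a block vanishes unless the block lies in one column and $\ell$ is constant on its rows. In that case, for a block of size $j$, it is the $j$th cumulant of a Bernoulli variable of mean $1/q$, which has absolute value at most $j^j/q$. There are at least $v$ blocks. Each term is therefore bounded by $t^tq^{-v}$ times the absolute value of a joint cumulant of at most $t+1$ indicators
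\[
 \one\{\ell\text{ is constant on }F\},
\]
where the sets $F$ cover $W$ and include $\{1,2\}$.

If these sets form a disconnected hypergraph, the joint cumulant vanishes by independence. Otherwise expand it in moments. The moment of a subcollection is $K^{-\rho}$, where $\rho$ is the number of edges in a spanning forest of the union of the cliques on its sets. Over the parts of any partition these forests together connect $W$, so each product of moments is at most $K^{1-y}$. The absolute values of the coefficients sum to at most $(t+1)^{t+1}$. This proves \eqref{eq:cumulant}.

There are at most $m^{y-2}n^v(t+2)^{2t}$ sets $\Gamma$ with given $(t,v,y)$. Their contribution to \eqref{eq:SW} is at most
\[
 K^{-2}\Bigl(\frac m{K^2}\Bigr)^{y-2}\Bigl(\frac{q^2}n\Bigr)^{t-v}\bigl(162\,s\,(t+2)^{10}\bigr)^t .
\]
Now $m\le K^2$, $q^2/n\le m^{-2\zeta}$ and $t-v\ge t/2$, and there are at most $(t+2)^2$ pairs $(v,y)$. For $D\le m^{\zeta/13}$ we conclude that
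\[
 \corr(f)^2\le1+\sum_{t\ge1}\bigl(162\,s\,(D+2)^{12}m^{-\zeta}\bigr)^t=1+o(1).\qedhere
\]
\end{proof}

\subsection{What the test establishes}

The planted tasks commute and have only $O(\log^2m)$ outputs each, and the tolerance is relaxed from $1/8$ to $1/2$. Even so, beating the fourth root would detect shared labels where polynomials of degree $m^{\zeta/13}$ do asymptotically no better than a constant. Theorem~\ref{thm:main} shows that, at constant slack, arbitrary task geometry costs no larger exponent than these coordinate tasks do.

\section{Relation to earlier work and what is new}

The model, the exact frontier and the question of approximation under overlap are due to Katende \cite{Katende}. Stacked rank is monotone and submodular, so the load-balancing algorithm of Svitkina and Fleischer \cite{SF} approximates $p^*(K)$ within about $\sqrt m$. They also show that this exponent is optimal for general monotone submodular functions in the value-oracle model. Grouping tasks around shared representations has been studied empirically in multi-task learning \cite{KGS,Standley}. For scalar tasks it is a form of projective clustering, where the approximation schemes of \cite{DRVW,BMPVW} take time exponential in the number and dimension of the subspaces. Hardt and Moitra \cite{HM} recover a subspace whose share of the points exceeds its share of the dimension. The hidden cells considered here can lie below that threshold.

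The closest earlier result is the $m^{1/4+\eta}$-approximation of Chlamt\'a\v c, Dinitz and Makarychev \cite{CDM} for Minimum $k$-Union. In our terms, this finds one cell for coordinate tasks at zero tolerance. It builds on the log-density method of Bhaskara et al.\ \cite{BCCFV}. Our search follows their plan: contraction and expansion correspond to their hair and backbone steps, and the ratio $w(S)/\beta^a$ is a log-density comparison. Setting aside directions of large total weight and pruning the hidden cell also have counterparts in \cite{CDM}. That paper further shows the exponent $1/4$ to be optimal for its problem under a dense-versus-random conjecture.

Those algorithms guess coordinates and count incidences. General tasks have no common coordinates, and the hidden subspace ranges over a continuum. What is new is that the log-density exponent survives without coordinates. The search branches only on tasks and peeling rounds, the residual operators $Z^j$ replace neighborhoods, and Lemmas~\ref{lem:trunc} and~\ref{lem:overlap} relate these to the hidden cell even when its tasks lie mostly outside their common subspace. Theorem~\ref{thm:barrier} is an application of the method of \cite{SW}; conditioning on latent labels to bound cumulants is used by Even, Giraud and Verzelen \cite{EGV}. It concerns complete partitions, which a lower bound for a single planted cell does not address.

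\section{Scope and conclusion}

Three limits should be kept in view. First, the slack $\delta$ costs a factor $\delta^{-3}$. The exponent $1/4$ holds for $\delta=m^{-o(1)}$, and we have not proved it for the exact frontier of ill-conditioned families. Second, the results on retained dimension require linear decoders or linear encoders. Only Corollary~\ref{cor:bits} compares against unrestricted schemes. Third, Theorem~\ref{thm:barrier} is a lower bound against low-degree polynomials and is not an NP-hardness result.

Within these limits, overlapping tasks have an approximation theory with matching exponents. Whatever representation a group of tasks shares, repeated spectral truncation finds a grouping that retains at most $m^{1/4+\eta}$ times as much state, up to the cost of the slack. The remaining questions are whether the slack can be removed at the same exponent, and whether the curve $\theta(1-\theta)$ is optimal at every advice size $K=m^\theta$.

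\end{document}
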